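\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\ep}{\epsilon}
\newcommand{\de}{\delta}
\newcommand{\ndp}{n_{\mathrm{dp}}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Rb}{R_{\mathrm b}}
\newcommand{\Ru}{R_{\mathrm u}}
\newcommand{\Ro}{R_{\mathrm o}}
\newcommand{\Rr}{R_{\mathrm r}}

\title{\bf The Statistical Price of an Unknown Sample Size in Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sample size $n$ is public under bounded differential privacy (DP) and confidential under unbounded DP. We determine how much this matters for an arbitrary decision problem with i.i.d.\ data. For all the usual privacy guarantees, with their parameters held fixed, bounded DP needs between one and two times as many observations as unbounded DP, up to lower-order terms. Both constants are sharp under $\ep$-DP for every $\ep$. In particular, polynomial minimax rates always agree, which answers a question of Awan, Barrientos and Ju. A single mechanism that is given no advance information about $n$ attains the optimal risk at every sample size, up to an error $\beta$, after giving up $O(\sqrt{n\log(1/\beta)/\ep})$ observations. We prove that this square-root loss is unavoidable under $\ep$-DP. Under $(\ep,\de)$-DP the conversion is exact: every bounded-DP confidence set, test, likelihood and posterior carries over to unbounded DP in finite samples, with the same $(\ep,\de)$. Finally, we show that unbounded $(\ep,\de)$-DP is statistically equivalent to a fixed-size notion in which a uniformly random record is replaced.
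\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{dwork} asks that a randomized release behave almost identically on neighboring datasets. Two meanings of ``neighboring'' are in use \citep{kifer}. In \emph{bounded DP} one record is replaced by another, so the sample size $n$ is public. In \emph{unbounded DP} one record is added or removed, so $n$ must be protected. Deployed systems tend to adopt the second notion. Most statistical theory is written for the first, including minimax bounds \citep{barber,cai}, finite-sample intervals and tests \citep{karwa,awanslav}, and posterior samplers \citep{ju}.

\citet{abj} studied inference from a private summary accompanied by a noisy sample size $\ndp$. They justify plugging in $\ndp$ asymptotically when the summary has a limit of central limit type, compare posteriors that condition on the summary lying in a set, and give a reversible jump sampler for finite samples. They close by asking whether the minimax rates of the two frameworks can differ.

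Sharp comparisons are known for particular statistics: the mean \citep{kulesza}, and the variance and covariance \citep{tlh,takakura}. The general tools are coarser. Unbounded $\ep$-DP implies bounded $2\ep$-DP. In the other direction one can pad the data with null records \citep{steinke} and spend part of the budget on a noisy count. \citet{kamath} give a generic conversion to unknown sample size, which loses a constant factor in the risk, as \citet{kulesza} point out. \citet{ratliff} remove a known upper bound on $n$ in their work on timing attacks. For small $\ep$, such tools and amplification by subsampling \citep{balle} give comparisons up to constants. They do not identify the constants, and they do not show that ignorance of $n$ has an unavoidable cost.

We ask how many observations it costs to move between the two frameworks when the privacy guarantee is not allowed to change at all. Our contributions are the following.

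\begin{itemize}
\item For every decision problem, the ratio of the bounded to the unbounded sample size lies between 1 and 2, up to lower-order terms. This holds for pure, approximate, Gaussian, concentrated and R\'enyi DP. Under $\ep$-DP both constants are sharp, and tuning an unbounded-DP mechanism to the exact value of $n$ can save a factor $1+e^\ep$ and no more.
\item We prove a square-root law for adapting to a completely unknown $n$. If an unbounded $\ep$-DP mechanism competes, at all sizes up to $n$, with the best bounded $\ep$-DP mechanism that has $k$ fewer observations, then the smallest excess risk that can be guaranteed is $\exp\{-\Theta(\ep k^2/n)\}$. The lower bound holds against all mechanisms.
\item We convert any bounded $(\ep,\de)$-DP procedure to an unbounded one for which plugging in $\ndp$ is exactly valid. The number of discarded records is of optimal order.
\item We characterize the minimax risk under unbounded $(\ep,\de)$-DP by a privacy constraint on datasets of one public size.
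\end{itemize}

\noindent{\bf Organization:} Section~\ref{s:prelim} fixes the notation and defines the risks. Section~\ref{s:minimax} compares the two frameworks. Section~\ref{s:adapt} treats adaptation to $n$, exact inference and the lower bounds. Section~\ref{s:random} gives the characterization, and Section~\ref{s:discussion} discusses limitations. All proofs are in Appendix~\ref{s:proofs}.

\section{Preliminaries and problem setup}\label{s:prelim}

\subsection{Differential privacy}

A dataset $x$ is a finite, possibly empty, multiset of records. We write $|x|$ for its size and $x+z$ for the result of adding the record $z$. A mechanism $U$ is a Markov kernel, and $U(x)$ denotes its output or the law of that output. All spaces are standard Borel. Two laws $P,Q$ are \emph{$(\ep,\de)$-close} if $P(B)\le e^\ep Q(B)+\de$ and $Q(B)\le e^\ep P(B)+\de$ for all events $B$.

To treat the variants of DP together, we describe a privacy guarantee by the class $\G$ of pairs of laws that it regards as similar. We assume the following throughout.

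\begin{itemize}
\item A1: If $(P,Q)\in\G$, then $(Q,P)\in\G$, and the pair obtained by applying a common kernel to $P$ and $Q$ is in $\G$.
\item A2: If $(P_j,Q_j)\in\G$ for all $j$ and $(w_j)$ is a pmf, then $(\sum_j w_jP_j,\sum_j w_jQ_j)\in\G$.
\item A3: For some $\ep>0$, every $(\ep,0)$-close pair is in $\G$.
\end{itemize}

\begin{defn}
A mechanism $M$ on datasets of size $n$ satisfies \emph{bounded $\G$-DP} if $(M(x),M(x'))\in\G$ whenever $x'$ is obtained by replacing one record of $x$. A mechanism $U$ on datasets of all sizes satisfies \emph{unbounded $\G$-DP} if $(U(x),U(x+z))\in\G$ for all $x$ and $z$.
\end{defn}

\begin{example}
The $(\ep,\de)$-close pairs satisfy A1--A3 and give $(\ep,\de)$-DP, or $\ep$-DP when $\de=0$. The assumptions also hold for $f$-DP with a symmetric nontrivial tradeoff function, including Gaussian DP \citep{dong}. There A3 holds whenever $1/(1+e^\ep)$ is at least the fixed point of $f$. They hold for $\rho$-zCDP with $\ep=\sqrt{2\rho}$ \citep{bun}, and for $(\alpha,\ep)$-R\'enyi DP \citep{mironov}.
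\end{example}

\subsection{Problem setup}

A \emph{problem} consists of a model $\{P_\theta\}$ for one record, an action space, and a loss $L(\theta,s)$. The loss takes values in $[0,1]$, except in Section~\ref{s:random}. We impose no regularity conditions. The risk of a mechanism at sample size $n$ is
\[
R(U,n)=\sup_\theta \EE_{x\sim P_\theta^n}L(\theta,U(x)).
\]
With $M$ ranging over bounded and $U$ over unbounded $\G$-DP mechanisms, define
\[
\Rb(n)=\inf_M R(M,n),\qquad \Ru(n)=\inf_U\sup_{t\ge n}R(U,t),\qquad \Ro(n)=\inf_U R(U,n).
\]
Thus $\Rb$ is the usual bounded-DP minimax risk. The unbounded-DP minimax risk $\Ru$ applies when the designer knows only that there are at least $n$ records. A similar supremum over sizes is used by \citet{kulesza}. The oracle risk $\Ro$ applies when the designer knows $n$ exactly, although the mechanism must protect it.

Both $\Rb$ and $\Ru$ are nonincreasing; for $\Rb$, discard a random record and use A2. At $n=0$ all three equal the minimax risk with no data. A real argument $t$ in a risk stands for $\max\{0,\lfloor t\rfloor\}$.

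\medskip
\noindent{\bf Problem of Interest:} We want the relations between these risks that hold for every problem. We also want to know how closely one mechanism, designed with no information about $n$, can track them at all sample sizes at once.

\section{Minimax risks under bounded and unbounded DP}\label{s:minimax}

The usual passage from unbounded to bounded DP keeps the sample and weakens the guarantee. One can instead keep the guarantee and halve the sample.

\begin{thm}\label{thm:compare}
If $U$ satisfies unbounded $\G$-DP, then keeping each record independently with probability $1/2$ and applying $U$ satisfies bounded $\G$-DP. For every problem and all integers $n\ge0$ and $k\ge1$,
\[
\Ru(n)\le\Rb(n)\qquad\text{and}\qquad \Rb(2n+k)\le\Ru(n)+\exp\Big(-\frac{k^2}{4n+2k}\Big).
\]
\end{thm}

The first inequality is the familiar padding argument. For the second, we match the event that the old record is kept with the event that the new record is dropped, and vice versa. Each matched pair then differs by a single addition. Poisson subsampling under replacement has been analyzed before \citep{balle,lebeda}, but we have not seen this consequence stated.

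\begin{thm}\label{thm:sharp}
Consider $\ep$-DP for any fixed $\ep>0$. In each part, the problem that exhibits the gap may depend on $n$.
\begin{enumerate}
\item For $0<c<1$ there are problems with $\liminf_n\{\Ru(cn)-\Rb(n)\}>0$.
\item For $0<c<2$ there are problems with $\liminf_n\{\Rb(cn)-\Ru(n)\}>0$.
\item Every problem has $\Ru(N)\le\Rb(N)\le\Ro(n)$ for all integers $N\ge(1+e^\ep)n$. For $0<c<1+e^\ep$ there are problems with $\liminf_n\{\Ru(cn)-\Ro(n)\}>0$.
\end{enumerate}
\end{thm}

The factor 2 is attained by a natural task: choose a fixed fraction of many categories so as to cover as much probability as possible. Part 3 shows that evaluating an unbounded-DP mechanism at a single known $n$ can understate the required sample size by a factor exponential in $\ep$.

\section{Adapting to an unknown sample size}\label{s:adapt}

From here on $\ep\in(0,1]$. For the general upper bounds this is no restriction, because A3 remains true when $\ep$ is decreased.

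\subsection{A count that uses no privacy budget}

Fix $\beta\in(0,1/2]$ and $A\ge0$. For real $t\ge0$ put
\[
\beta_t=\frac{\beta}{(1+t)^A},\qquad \ell(t)=\log\frac2{\beta_t},\qquad \sigma(t)=\sqrt{\frac{t}{\ep\ell(t)}},\qquad k_t=101\sqrt{\frac{t\,\ell(t)}{\ep}}.
\]
For integers $m\ge1$ let $\eta_m=8\sqrt{\ell(m)/(\ep m)}$, which decreases to zero, and let $\eta_0=1$. Let $m_0$ be the least $m$ with $\eta_m\le1/8$.

\begin{algorithm}[H]
\caption{Release with an unknown sample size}\label{alg:main}
INPUT: A dataset $x$, and unbounded $\G$-DP mechanisms $U_0,U_1,\ldots$, where $U_m$ is designed for at least $m$ records.
\begin{enumerate}
\item Draw $Z\sim\mathrm{Laplace}(0,1)$. Let $\ndp$ be the largest integer $m\ge m_0$ such that
\[
|x|-m\ge\sigma(m)\{Z+35\,\ell(m)\},
\]
and let $\ndp=0$ if there is none.
\item Delete each record independently with probability $\eta_{\ndp}$.
\item Apply $U_{\ndp}$ to the remaining records and call the result $s$.
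\end{enumerate}
OUTPUT: $(\ndp,s)$.
\end{algorithm}

\begin{thm}\label{thm:adapt}
Algorithm~\ref{alg:main} satisfies unbounded $\G$-DP. If $|x|=n$ and $N$ records remain after step 2, then the event $E_n=\{n-k_n\le\ndp\le N\}$ has probability at least $1-\beta_n$. Consequently, every problem has a single unbounded $\G$-DP mechanism $U$ with
\[
R(U,n)\le\Ru(n-k_n)+2\beta_n\le\Rb(n-k_n)+2\beta_n\qquad\text{for all }n.
\]
\end{thm}

Each $U_m$ already uses the whole guarantee, so composition cannot account for the count. Instead, the proof charges the entire change in the law of $\ndp$ to the event that the added record is deleted. The idea of letting the accuracy of a private count depend on the value reported appears in \citet{takakura}, building on \citet{ligett}. There, the cost of the count is subtracted from the budget of a moment estimator.

\begin{cor}\label{cor:rates}
Suppose that $\Rb(n)\ge n^{-A}$ and $\Rb(3n)\ge c\Rb(n)$ for some $A,c>0$ and all large $n$. Then $\Ru(n)\asymp\Rb(n)$, and one unbounded $\G$-DP mechanism has $R(U,n)=O(\Rb(n))$.
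\end{cor}

This covers every rate $n^{-a}(\log n)^b$. The inequalities behind it have absolute constants, so they also apply when the dimension or the privacy parameters vary.

\subsection{Exact plug-in inference}

Write $M(P^m)$ for the law of $M(x)$ when $x\sim P^m$.

\begin{thm}\label{thm:exact}
For each $m\ge0$, let $M_m$ be any bounded $\G$-DP mechanism for size $m$.
\begin{enumerate}
\item Let $\G$ be $(\ep,\de)$-DP with $0<\de<1$, and take $\beta=\de/8$ and $A=1/2$. There is an unbounded $(\ep,\de)$-DP release $(\ndp,s)$ such that, for every $n$, every $P$ and $x\sim P^n$,
\begin{equation}\label{eq:factor}
\PP(\ndp=m,\ s\in B)=w_n(m)\,M_m(P^m)(B).
\end{equation}
Here $w_n$ is a pmf supported on $[n-k_n,n]$ that does not depend on $P$.
\item For any $\G$, $\beta$ and $A$, there is an unbounded $\G$-DP release whose law is within $\beta_n$ in total variation of a law of this form, for every $n$ and $P$.
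\end{enumerate}
\end{thm}

Under \eqref{eq:factor}, $\ndp$ is ancillary for $\theta$, and given $\ndp=m$ the analyst faces exactly the bounded-DP experiment of size $m$. Confidence sets and tests keep their finite-sample coverage, level and power. The likelihood for $\theta$ is proportional to the bounded-DP likelihood, so the maximum likelihood estimators coincide. If $\theta$ and $n$ have independent priors, then $p(\theta\mid s,\ndp=m)$ equals the bounded-DP posterior, and a fixed-dimension sampler suffices. In part 2, coverage falls by at most $\beta_n$, and the expected total variation distance between the two posteriors is at most $2\EE\beta_n$.

\subsection{Lower bounds}

An ordinary noisy count has error $O(1/\ep)$, so one might expect that far fewer than $\sqrt{n/\ep}$ records need to be given up. Our main lower bound shows otherwise. For $\ep$-DP, define the worst-case excess risk
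\[
\Delta(n,k)=\sup_{\text{problems}}\ \inf_U\ \max_{t\le n}\ \{R(U,t)-\Rb(t-k)\},
\]
where $U$ ranges over all unbounded $\ep$-DP mechanisms.

\begin{thm}[Square-root law]\label{thm:lower}
For positive integers $n,k$ with $16\ep^{-1}\log n\le k\le n/1000$,
\[
10^{-5}\exp\Big(-\frac{187\,\ep k^2}{n}\Big)\le\Delta(n,k)\le4\exp\Big(-\frac{\ep k^2}{101^2\,n}\Big).
\]
\end{thm}

In this range, an excess risk $\beta\le10^{-10}$ therefore costs $\Theta(\sqrt{n\log(1/\beta)/\ep})$ observations. The loss does not involve $n$, and $U$ need not release a count or call a bounded-DP mechanism.

The hard problem offers a choice of two questions. The first can be answered with moderate reliability from $n-6k$ records. The second is hopeless with $n-3k$ records, but can be answered almost without error from $n-k$. A good mechanism must therefore stop answering the first question as the sample grows. We show that it cannot stop quickly.

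For $(\ep,\de)$-DP we prove that the exact conversion is optimal.

\begin{prop}\label{prop:exactlower}
There are bounded $\ep$-DP mechanisms $M_m$ on binary records with the following property. Suppose that an unbounded $(\ep,\de)$-DP release satisfies \eqref{eq:factor} at every size $t\le n$, with $w_t$ supported on $[0,t]$. If $w_n$ is supported on $[n-k,n]$ for an integer $0\le k\le n/2$, where $n\ge1$, then
\[
2\de(k+1)^2\exp\{\ep k(k+1)/n\}\ge1.
\]
\end{prop}

For $\de\le n^{-3}$ and large $n$, this gives $k\gtrsim\min\{n,\sqrt{n\log(1/\de)/\ep}\}$, which matches part 1 of Theorem~\ref{thm:exact}. It also shows that some error term in part 2 is necessary when $\de=0$.

\section{A fixed-size description of unbounded DP}\label{s:random}

Theorem~\ref{thm:compare} does not say where between 1 and 2 a given problem falls. For approximate DP, this is decided by the following relaxation of bounded DP.

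\begin{defn}
A mechanism $M$ on datasets of size $n$ satisfies \emph{random-replacement $(\ep,\de)$-DP} if, for every $x=\{x_1,\ldots,x_n\}$ and every record $z$, the laws
\[
M(x)\qquad\text{and}\qquad\frac1n\sum_{i=1}^nM(x-x_i+z)
\]
are $(\ep,\de)$-close. Let $\Rr(n)$ be the minimax risk over such mechanisms, with $\Rr(0)=\Rb(0)$.
\end{defn}

\begin{thm}\label{thm:random}
Consider $(\ep,\de)$-DP with $0<\de<1$, and any nonnegative loss, bounded or not. There is an absolute constant $C$ such that, for all $n\ge1$ and with $\kappa_n=C\sqrt{n\log(2n/\de)/\ep}$,
\begin{enumerate}
\item $\Ru(n)\le\Rr(n-\kappa_n)$ and $\Rr(n)\le\Ru(n-\kappa_n)$;
\item $\Ru(n)\le\Rb(n)\le\Ru(n/2-\kappa_n)$.
\end{enumerate}
\end{thm}

Whenever $\ep n\gg\log(n/\de)$, unbounded DP and random-replacement DP thus need the same number of observations to first order. At this order, the two frameworks differ only in whether a new record must be indistinguishable from every existing record or from a randomly chosen one.

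\section{Discussion}\label{s:discussion}

Polynomial minimax rates proved under bounded DP are also the rates under unbounded DP with the same guarantee. The sample sizes differ by a factor of at most two, and adapting to an unknown $n$ costs a square-root term that cannot be removed in general.

Our conversions are carried out by the curator. An analyst who receives a release that was not designed in this way still needs methods such as those of \citet{abj}. We also rely on the target being a population quantity, since discarding records can be much more costly when the target is a statistic of the dataset itself. The numerical constants in Section~\ref{s:adapt} were chosen to keep the proofs short and would need to be reduced for practical use.

We have not determined the exact constant in the exponent of Theorem~\ref{thm:lower}. That theorem also concerns pure DP only. For $(\ep,\de)$-DP our lower bound covers exact conversions, and a mechanism that only has to match the minimax risk might discard fewer records.

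\begin{thebibliography}{99}\small
\bibitem[Asi and Duchi(2020)]{asi} Asi, H. and Duchi, J. (2020). Near instance-optimality in differential privacy. arXiv:2005.10630.
\bibitem[Awan et al.(2024)]{abj} Awan, J., Barrientos, A. F., and Ju, N. (2024). Statistical inference for privatized data with unknown sample size. arXiv:2406.06231.
\bibitem[Awan and Slavkovi\'c(2018)]{awanslav} Awan, J. and Slavkovi\'c, A. (2018). Differentially private uniformly most powerful tests for binomial data. \emph{NeurIPS}.
\bibitem[Balle et al.(2018)]{balle} Balle, B., Barthe, G., and Gaboardi, M. (2018). Privacy amplification by subsampling: Tight analyses via couplings and divergences. \emph{NeurIPS}.
\bibitem[Barber and Duchi(2014)]{barber} Barber, R. F. and Duchi, J. (2014). Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451.
\bibitem[Borgs et al.(2018)]{borgs} Borgs, C., Chayes, J., Smith, A., and Zadik, I. (2018). Private algorithms can always be extended. arXiv:1810.12518.
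\bibitem[Bun and Steinke(2016)]{bun} Bun, M. and Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. \emph{TCC}.
\bibitem[Cai et al.(2021)]{cai} Cai, T. T., Wang, Y., and Zhang, L. (2021). The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. \emph{Annals of Statistics}, 49.
\bibitem[Dong et al.(2022)]{dong} Dong, J., Roth, A., and Su, W. J. (2022). Gaussian differential privacy. \emph{JRSS B}, 84.
\bibitem[Dwork et al.(2006)]{dwork} Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. \emph{TCC}.
\bibitem[Hardt and Talwar(2010)]{hardt} Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. \emph{STOC}.
\bibitem[Ju et al.(2022)]{ju} Ju, N., Awan, J., Gong, R., and Rao, V. (2022). Data augmentation MCMC for Bayesian inference from privatized data. \emph{NeurIPS}.
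\bibitem[Kamath et al.(2023)]{kamath} Kamath, G., Mouzakis, A., Regehr, M., Singhal, V., Steinke, T., and Ullman, J. (2023). A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334.
\bibitem[Karwa and Vadhan(2018)]{karwa} Karwa, V. and Vadhan, S. (2018). Finite sample differentially private confidence intervals. \emph{ITCS}.
\bibitem[Kifer and Machanavajjhala(2011)]{kifer} Kifer, D. and Machanavajjhala, A. (2011). No free lunch in data privacy. \emph{SIGMOD}.
\bibitem[Kulesza et al.(2024)]{kulesza} Kulesza, A., Suresh, A. T., and Wang, Y. (2024). Mean estimation in the add-remove model of differential privacy. \emph{ICML}.
\bibitem[Lebeda et al.(2024)]{lebeda} Lebeda, C. J., Regehr, M., Kamath, G., and Steinke, T. (2024). Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition. arXiv:2405.20769.
\bibitem[Ligett et al.(2017)]{ligett} Ligett, K., Neel, S., Roth, A., Waggoner, B., and Wu, Z. S. (2017). Accuracy first: Selecting a differential privacy level for accuracy-constrained ERM. \emph{NeurIPS}.
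\bibitem[McSherry and Talwar(2007)]{mcsherry} McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. \emph{FOCS}.
\bibitem[Mironov(2017)]{mironov} Mironov, I. (2017). R\'enyi differential privacy. \emph{CSF}.
\bibitem[Ratliff and Vadhan(2025)]{ratliff} Ratliff, Z. and Vadhan, S. (2025). Securing unbounded differential privacy against timing attacks. \emph{TCC}.
\bibitem[Steinke(2022)]{steinke} Steinke, T. (2022). Composition of differential privacy \& privacy amplification by subsampling. arXiv:2210.00597.
\bibitem[Takakura(2026)]{takakura} Takakura, S. (2026). Instance-optimal moment estimation in the add-remove model of differential privacy. arXiv:2611.25425.
\bibitem[Takakura et al.(2025)]{tlh} Takakura, S., Liew, S. P., and Hasegawa, S. (2025). Optimal variance and covariance estimation under differential privacy in the add-remove model and beyond. arXiv:2509.04919.
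\end{thebibliography}

\appendix
\section{Proofs and technical lemmas}\label{s:proofs}

We use two standard facts. First, if $X$ is a sum of independent $[0,1]$-valued variables, then $\EE e^X\le e^{(e-1)\EE X}$, so
\begin{equation}\label{eq:chernoff}
\PP(X>t)\le\exp(2\EE X-t).
\end{equation}
Second, if $\ep\le1$ and each member of an $(\ep,\de')$-close pair is changed by at most $\tau$ in total variation, then the new pair is $(\ep,\de'+4\tau)$-close. We call this the \emph{perturbation bound}.

\subsection{Technical lemmas}

\begin{lem}[Changing the mixture weights]\label{lem:switch}
Let $\ep\le1$ and $(F_j,G_j)\in\G$. Let $w_j,a_j,g_j\ge0$ satisfy $\sum_jw_j=\sum_j(a_j+g_j)=1$, and put
\[
P=\sum_jw_jF_j,\qquad Q=\sum_j(a_jF_j+g_jG_j),\qquad \tau=\sum_j\big(|w_j-a_j-g_j|-\ep a_j/2\big)_+ .
\]
\begin{enumerate}
\item If $\tau=0$, then $(P,Q)\in\G$.
\item If $\G$ is $(\ep,\de)$-DP, then $P$ and $Q$ are $(\ep,\ \de\sum_jg_j+3\tau)$-close.
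\end{enumerate}
\end{lem}
\begin{proof}
Note that $e^{-\ep}\le1-\ep/2$ and $1+\ep/2\le e^\ep$.

1. Put $c_j=w_j-g_j$. Then $\sum_jc_j=\sum_ja_j$ and $e^{-\ep}a_j\le c_j\le e^\ep a_j$. Hence $\sum_jc_jF_j$ and $\sum_ja_jF_j$ either both vanish or, once normalized, are $(\ep,0)$-close. The pair $(P,Q)$ is a mixture of this pair and of the pairs $(F_j,G_j)$, the latter with weights $g_j$. Apply A2 and A3.

2. Fix an event $B$. Put $a=\sum_ja_jF_j(B)$, $f=\sum_jg_jF_j(B)$, $g=\sum_jg_jG_j(B)$ and $\de'=\de\sum_jg_j$. Then $Q(B)=a+g$ and $|P(B)-a-f|\le\ep a/2+\tau$. Also $f\le e^\ep g+\de'$ and $g\le e^\ep f+\de'$. Therefore
\begin{align*}
P(B)&\le(1+\ep/2)a+f+\tau\le e^\ep Q(B)+\de'+\tau,\\
Q(B)&\le e^\ep\{(1-\ep/2)a+f\}+\de'\le e^\ep P(B)+\de'+3\tau.\qedhere
\end{align*}
\end{proof}

\begin{lem}[Padding and subsampling]\label{lem:resize}
Let $M$ satisfy bounded $\G$-DP for size $m$. Define $\bar M(x)$ by applying $M$ to a uniformly random $m$-subset of $x$ if $|x|\ge m$, and to $x$ padded with copies of a fixed record otherwise. Then $\bar M$ satisfies unbounded $\G$-DP, and $\bar M(P^t)=M(P^m)$ for all $t\ge m$.
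\end{lem}
\begin{proof}
If $|x|<m$, the padded versions of $x$ and $x+z$ differ in at most one record. If $|x|\ge m$, take a uniform $m$-subset of $x$ and, with probability $m/(|x|+1)$, replace a uniformly chosen element by $z$. The result is a uniform $m$-subset of $x+z$, so A2 and A3 give the privacy claim. A subset of an i.i.d.\ sample, chosen independently of its values, is again i.i.d.
\end{proof}

The next lemma is a variant of the exponential mechanism with a distance score \citep{mcsherry,asi}. An option to abstain avoids the usual halving of $\ep$.

\begin{lem}[Selection]\label{lem:select}
Let $\ep,v>0$. For $y=1,\ldots,K$, let $d_y\ge0$ be a function on datasets of size $m$ that changes by at most 1 when a record is replaced. Suppose that
\begin{equation}\label{eq:V}
\min_{y^*}\sum_{y\ne y^*}e^{-\ep d_y(x)}\le v\qquad\text{for all }x.
\end{equation}
Then there is a bounded $\ep$-DP mechanism $M$ with values in $\{0,\ldots,K\}$ such that $\PP(M(x)=y)\ge1-3\sqrt v$ whenever $d_y(x)=0$, and $\PP(M(x)\ne0)\le v^{-1/2}\sum_ye^{-\ep d_y(x)}$ for all $x$.
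\end{lem}
\begin{proof}
Put $\rho=2\sqrt v$. If $\rho\ge1$, always output 0. Otherwise, call a nonnegative function \emph{stable} if a replacement changes it by a factor of at most $e^\ep$. Sums and minima of stable functions are stable.

Both $\phi_y=1/(1+\sqrt v\,e^{\ep d_y})$ and $1-\phi_y$ are stable, and $\phi_y\le v^{-1/2}e^{-\ep d_y}$. Output $y\ge1$ with probability $(1-\rho)\phi_y$. The remaining probability is
\[
(1-\rho)\min_y(1-\phi_y)+(\rho-W),\qquad\text{where}\quad W=(1-\rho)\min_{y^*}\sum_{y\ne y^*}\phi_y .
\]
The function $W$ is stable and at most $\sqrt v$. A replacement therefore changes it by at most $(e^\ep-1)\sqrt v$. Since $\rho-W\ge\sqrt v$, the function $\rho-W$ is stable too. Thus all output probabilities are nonnegative and stable. The two bounds follow from the formula for $\phi_y$.
\end{proof}

\begin{lem}[A common label]\label{lem:label}
Let $\ep>0$, and let each record contain a label in $\{1,\ldots,H\}$. Consider the task of reporting $h$ when all records have the label $h$. For $m\ge1$, some bounded $\ep$-DP mechanism for size $m$ errs with probability at most $3(He^{-\ep m}+2e^{-\ep m/2})^{1/2}$. If $h$ is uniform, every unbounded $\ep$-DP mechanism succeeds at size $t$ with probability at most $e^{\ep t}/H$.
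\end{lem}
\begin{proof}
Let $N_h$ count the records with label $h$, and put $d_h=m-N_h$. Every label other than a most frequent one has $N_h\le m/2$, so $e^{\ep N_h}\le1+(2N_h/m)e^{\ep m/2}$ by convexity. Summing gives \eqref{eq:V} with $v=He^{-\ep m}+2e^{-\ep m/2}$, and Lemma~\ref{lem:select} applies.

The second claim is the packing argument \citep{hardt}: average the inequality $\PP(U(x)=h)\le e^{\ep t}\PP(U(\emptyset)=h)$ over $h$.
\end{proof}

\subsection{Main technical results}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Consider the datasets $x+z$ and $x+z'$, and condition on the retained part $T$ of $x$. The two output laws are
\[
\tfrac12U(T+z)+\tfrac12U(T)\qquad\text{and}\qquad\tfrac12U(T)+\tfrac12U(T+z').
\]
They form an equal mixture of the pairs $(U(T+z),U(T))$ and $(U(T),U(T+z'))$, both of which lie in $\G$. Averaging over $T$ and using A2 proves bounded $\G$-DP.

Starting from $2n+k$ records, Hoeffding's inequality shows that fewer than $n$ are retained with probability at most $\exp\{-k^2/(4n+2k)\}$. Given their number, the retained records are i.i.d. This proves the second inequality. The first follows from Lemma~\ref{lem:resize}.
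\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Below, $\gamma>0$ is a small constant. The constants in $O(\cdot)$ depend only on $\ep$ and $c$, and $o(1)$ refers to $n\to\infty$.

1. Use the task of Lemma~\ref{lem:label} with 0--1 loss and $H=\lceil e^{\ep(1+c)n/2}\rceil$. Then $\Rb(n)\to0$ and $\Ru(cn)\to1$.

2. Let $D$ be even with $n/D\to\gamma$, and put $a=1/(1+e^\ep)$ and $a_D=\lfloor aD\rfloor/D$. The parameter $\theta$ is a subset of $\{1,\ldots,D\}$ of size $D/2$, and $P_\theta$ is uniform on $\theta$. An action is a set $S$ of size $a_DD$, with loss $1-P_\theta(S)$.

For unbounded DP, flag the categories independently, with probability $1-a$ for those that occur in the data and $a$ for the others. This is unbounded $\ep$-DP. Rank the categories with the flagged ones first, break ties at random, and let $S$ be the top $a_DD$. Under the monotone coupling, additional data can only add flags inside $\theta$. The risk over sizes $t\ge n$ is therefore largest at $t=n$.

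At $t=n$, the fraction of categories observed tends in probability to $\pi=(1-e^{-2\gamma})/2$. The fraction flagged tends to $a+\pi(1-2a)>a$. The fraction that is both flagged and in $\theta$ tends to $a/2+\pi(1-2a)$. Hence
\begin{equation}\label{eq:coveru}
1-\Ru(n)\ge2a\,\frac{a/2+\pi(1-2a)}{a+\pi(1-2a)}-o(1)=a+(1-2a)\gamma+O(\gamma^2)-o(1).
\end{equation}

For bounded DP, put $m=\lfloor cn\rfloor$, give $\theta$ the uniform prior, and let $V$ be the set of observed categories. Given the data, $\theta$ is uniform among the sets that contain $V$, so
\[
\EE[P_\theta(S)\mid x,S]=a_D+\frac{|S\cap V|-a_D|V|}{D-|V|}.
\]
We have $|V|\le m$, $\EE|V|=m\{1-O(\gamma)\}$ and $\EE|S\cap V|\le mh$, where $h=\PP(x_1\in S)$. It follows that
\[
\EE P_\theta(S)\le a+c\gamma(h-a)+O(\gamma^2)+o(1).
\]

To bound $h$, condition on $x_2,\ldots,x_m$, and let $W$ be the set of categories not among them. The record $x_1$ lies in $W$ with probability $1-O(\gamma)$, and is then uniform on $W$. Let $z,z'$ be independent and uniform on $W$, and let $S$ be the output on $\{z,x_2,\ldots,x_m\}$. Replacing $z$ by $z'$ in the input, and then exchanging their names, gives
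\[
\PP(z\in S,\ z'\notin S)\le e^\ep\,\PP(z\notin S,\ z'\in S).
\]
Given $(z,S)$, the probability that $z'\in S$ is $|S\cap W|/|W|=a_D+O(\gamma)$. Since $e^\ep a=1-a$, we obtain $\PP(z\in S)\le1/2+O(\gamma)+o(1)$, and so the same bound holds for $h$. Thus
\[
1-\Rb(cn)\le a+\tfrac c2(1-2a)\gamma+O(\gamma^2)+o(1).
\]
Comparison with \eqref{eq:coveru} proves the claim for small $\gamma$.

3. An unbounded $\ep$-DP mechanism, restricted to size $n$, satisfies bounded $2\ep$-DP. Applied to a uniform $n$-subset of $N$ records, it satisfies bounded DP with parameter $\log\{1+(n/N)(e^{2\ep}-1)\}$ \citep{balle}. This is at most $\ep$ when $N\ge(1+e^\ep)n$, which proves the first claim.

For the second, let $P_0=\mathrm{Bern}(0)$, $P_1=\mathrm{Bern}(\gamma/n)$ and $\alpha=e^{-2\ep}/2$. For $s\in\{0,1\}$, set $L(0,s)=(1+s-\alpha)/2$ and $L(1,s)=(1-s+\alpha)/2$. If $\alpha_\theta$ is the probability of $s=1$ under $P_\theta$, the risk is
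\[
\tfrac12+\tfrac12\max\{\alpha_0-\alpha,\ \alpha-\alpha_1\}.
\]

Let $d(x)$ be the number of additions and removals needed to turn $x$ into a dataset of size $n$ that contains a one. For $0<b\le\alpha$, output 1 with probability $be^{2\ep-\ep d(x)}$. This probability is at most $1/2$ and changes by a factor of at most $e^\ep$ between neighbors, so the mechanism satisfies unbounded $\ep$-DP. At size $n$ it has $\alpha_0=b$ and $\alpha_1=b\{1+(e^{2\ep}-1)\gamma+O(\gamma^2)\}$. Choosing $b$ so that $\alpha_0+\alpha_1=2\alpha$ gives
\[
\Ro(n)\le\tfrac12-\tfrac14\alpha\gamma(e^{2\ep}-1)+O(\gamma^2).
\]

Now suppose that $U$ has risk at most $(1-g)/2$, with $g>0$, at both sizes $m=\lfloor cn\rfloor$ and $m+1$. On the all-zero datasets of these sizes it outputs 1 with probability at most $\alpha-g$. On $m$ zeros and a single one, it therefore does so with probability at most $e^\ep(\alpha-g)$. Two or more ones occur with probability $O(\gamma^2)$. At size $m+1$ this gives
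\[
\alpha+g\le\alpha_1\le\alpha-g+\alpha c\gamma(e^\ep-1)+O(\gamma^2)+o(1).
\]
Hence $\Ru(cn)\ge\frac12-\frac14\alpha c\gamma(e^\ep-1)-O(\gamma^2)-o(1)$. Since $c(e^\ep-1)<e^{2\ep}-1$, the claim follows for small $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
The function $\ell$ is nondecreasing, concave and greater than 1. Hence $0<t\sigma'(t)/\sigma(t)\le1/2$ for $t>0$, and $\ell(2t)\le2\ell(t)$.

\emph{Privacy.} For $t>0$, put $z_n(t)=(n-t)/\sigma(t)-35\ell(t)$. Then
\[
-z_n'(t)=\frac{n\sigma'(t)}{\sigma(t)^2}+\frac{1-t\sigma'(t)/\sigma(t)}{\sigma(t)}+35\ell'(t)\ge\frac1{2\sigma(t)},
\]
and $z_n(t)\to-\infty$. So $\ndp$ is well defined. If $f$ is the standard Laplace density, the pmf of $\ndp$ at size $n$ is
\[
p_n(0)=\PP(Z>z_n(m_0)),\qquad p_n(m)=\int_m^{m+1}f(z_n(t))\,|z_n'(t)|\,dt\quad(m\ge m_0).
\]
Increasing $n$ by one shifts $z_n(t)$ by $1/\sigma(t)$. It increases $|z_n'(t)|$ by $\sigma'(t)/\sigma(t)^2\le1/(2t\sigma(t))$, which is a factor of at most $1+1/t$. For $m\ge m_0$ we have $\ep m\ge64^2\ell(m)$, and so $\sigma(m)\le m$. Therefore
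\[
\Big|\log\frac{p_n(m)}{p_{n+1}(m)}\Big|\le\frac1{\sigma(m)}+\frac1m\le\frac2{\sigma(m)}=\frac{\ep\eta_m}4 .
\]
For $m=0$ the left side is at most $1/\sigma(m_0)\le\ep\eta_0/4$. Since $e^u-1\le2u$ on $[0,1]$, we conclude that
\begin{equation}\label{eq:slow}
|p_n(m)-p_{n+1}(m)|\le\tfrac\ep2\,\eta_m\,p_{n+1}(m)\qquad\text{for all }m,n.
\end{equation}

Fix $x$ of size $n$ and a record $z$. Let $T_m$ be $x$ after deletion at rate $\eta_m$. Let $F_m$ and $G_m$ be the laws of $(m,U_m(T_m))$ and $(m,U_m(T_m+z))$. By A1 and A2, $(F_m,G_m)\in\G$. The output laws on $x$ and $x+z$ are
\[
\sum_mp_n(m)F_m\qquad\text{and}\qquad\sum_mp_{n+1}(m)\{\eta_mF_m+(1-\eta_m)G_m\}.
\]
By \eqref{eq:slow}, Lemma~\ref{lem:switch} applies with $\tau=0$. This proves privacy.

\emph{The event $E_n$.} Put $r(t)=\sigma(t)\ell(t)=\sqrt{t\ell(t)/\ep}$. Fix a value of $Z$ with $|Z|\le\ell(n)$. The other values have total probability $e^{-\ell(n)}$.

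We first show that $\ndp\ge n-101r(n)$. We may assume $n\ge1$, so that $r(n)\ge1$. Let $m^*=\lfloor n-36r(n)\rfloor\ge n-37r(n)$. If $m^*\ge m_0$, then $m^*$ satisfies the inequality in step 1, and $\ndp\ge m^*$. If $1\le m^*<m_0$, then $\ep m^*<64^2\ell(n)$, so $(m^*)^2\le nm^*<64^2r(n)^2$. Thus $m^*<m_0$ always implies $n\le101r(n)$, in which case there is nothing to prove.

It remains to bound the probability that $N<\ndp$. We may assume $\ndp=m\ge m_0$. Then $m<n$, because for $m\ge n$ the right side in step 1 is positive and the left side is not. The number of deleted records is $X\sim\mathrm{Bin}(n,\eta_m)$, and $N<m$ means $X>n-m$. There are two cases.
\begin{itemize}
\item If $m\ge n/2$, then $Z\ge-2\ell(m)$, so $n-m\ge33r(m)$. Also $\EE X\le2m\eta_m=16r(m)$. By \eqref{eq:chernoff} the probability is at most $e^{-r(m)}$, and $r(m)\ge64\ell(m)\ge\ell(n)$.
\item If $m<n/2$, then $\EE X\le n/8$ and \eqref{eq:chernoff} gives the bound $e^{-n/4}$. Since $n\ge m_0$, we have $n/4\ge\ell(n)$.
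\end{itemize}
Hence $\PP(E_n^c)\le2e^{-\ell(n)}=\beta_n$.

\emph{Risk.} Since $k_n=o(n)$, each $m$ belongs to $[n-k_n,n]$ for only finitely many $n$. We can therefore choose $U_m$ with $\sup_{t\ge m}R(U_m,t)\le\Ru(m)+\beta_n$ for all such $n$. Given $Z$ and the deletion indicators, the remaining records are an i.i.d.\ sample of size $N$. On $E_n$, the conditional expected loss is thus at most $\Ru(n-k_n)+\beta_n$. The complement of $E_n$ contributes at most $\beta_n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
Theorem~\ref{thm:compare} with $k=n$ gives $c\Rb(n)-e^{-n/6}\le\Ru(n)\le\Rb(n)$. Theorem~\ref{thm:adapt} with $\beta=1/2$ gives, for large $n$,
\[
R(U,n)\le\Rb(\lceil n/3\rceil)+n^{-A}\le(1+1/c)\Rb(n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Run Algorithm~\ref{alg:main} with $U_m=\bar M_m$ from Lemma~\ref{lem:resize}. The event $E_n$ does not involve the values of the records. Conditionally on $E_n$, the output therefore has the law \eqref{eq:factor} with $w_n(m)=\PP(\ndp=m\mid E_n)$. This proves part 2.

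For part 1, repeat steps 1 and 2 until $E_{|x|}$ occurs, and then perform step 3. This gives \eqref{eq:factor} exactly, so only privacy needs checking. By part 2 of Lemma~\ref{lem:switch}, the unconditioned laws on neighbors of sizes $n$ and $n+1$ are $(\ep,(1-\bar\eta)\de)$-close, where
\[
\bar\eta=\sum_mp_{n+1}(m)\eta_m\ge\PP(E_{n+1})\min_{m\le n+1}\eta_m\ge\frac1{2\sqrt{n+1}}.
\]
Conditioning changes each law by at most $\beta_n=\de/(8\sqrt{n+1})$. Since $4\beta_n\le\bar\eta\de$, the perturbation bound gives $(\ep,\de)$-DP.

For the statement about posteriors in part 2, note that the actual joint law of $(\theta,\ndp,s)$ is within $\EE\beta_n$ of the one given by \eqref{eq:factor}. The same holds for the marginal laws of $(\ndp,s)$. By the triangle inequality, the expected distance between the conditional laws of $\theta$ is at most the sum of these two distances.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
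For the upper bound, use Theorem~\ref{thm:adapt} with $A=0$ and $\beta=2\exp\{-\ep k^2/(101^2n)\}$. If this value exceeds $1/2$, the bound is trivial.

For the lower bound, note that the hypotheses imply $n\ge10^5$, $k\ge100$ and $e^{\ep k}\ge n^{16}$.

\emph{Step 1: the problem.} Define $p\in(0,1)$ and $q$ by
\[
q=1-p+pe^{-\ep},\qquad pe^{-\ep}/q=4k/n.
\]
Then $4k\le np\le11k$ and $e^{-\ep p}\le q\le e^{-\ep p/2}$. Put
\[
v=\frac1{900},\qquad m=n-6k,\qquad K=\Big\lfloor\frac v4\,q^{-(n-17k)}\Big\rfloor,\qquad H=\big\lceil e^{\ep(n-2k)}\big\rceil .
\]
Since $e^{\ep k}\le q^{-(n-17k)}\le e^{11\ep k}$, we have
\begin{equation}\label{eq:K}
v/8\le Kq^{n-17k}\le v/4\qquad\text{and}\qquad Ke^{-11\ep k}\le v.
\end{equation}

The parameter is $\theta=(y,h)\in\{0,\ldots,K\}\times\{1,\ldots,H\}$. A record consists of the label $h$ and $K$ independent bits. Each bit is $\mathrm{Bern}(p)$, except that bit $y$ is always zero when $y\ge1$. An action is either a guess of $y$ or a guess of $h$. The loss is 0 if that guess is correct and 1 otherwise. By Lemma~\ref{lem:label}, guessing $h$ gives
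\begin{equation}\label{eq:easy}
\Rb(n-k)\le6e^{-\ep k/2}.
\end{equation}

\emph{Step 2: $\Rb(m)\le1/8$.} We ignore the labels and guess $y$. As in \citet{borgs}, we use distances to sets of typical datasets, here chosen so that no factor is lost in $\ep$. Let $N_j(x)$ be the number of records whose bit $j$ is one. For $y\ge1$, let $\Gamma_y$ consist of the datasets $x$ of size $m$ such that
\begin{enumerate}
\item[(i)] $N_y(x)=0$;
\item[(ii)] $N_j(x)\ge k/4$ for all $j\ne y$;
\item[(iii)] $\sum_{j\ne y}\exp(-\ep\max\{k/8,N_j(T)\})\le v$ for every subset $T$ of $x$ of size $m-11k$.
\end{enumerate}

Under the parameter $y$, property (i) is certain. We have $(1-p+pe^{-2})/q\le1-0.23p$ and $pm\ge3.97k$. By Markov's inequality applied to $e^{-2N_j}$, and because $K\le q^{-m}$, property (ii) fails with probability at most
\[
Ke^{k/2}(1-p+pe^{-2})^m\le e^{k/2-0.23pm}\le e^{-0.4k}.
\]
For a fixed set of positions $T$, the terms in (iii) are independent and lie in $[0,n^{-2}]$. Their means sum to at most $Kq^{m-11k}\le v/4$. By \eqref{eq:chernoff} and a union bound, (iii) fails with probability at most $2^ne^{-vn^2/2}$. Hence $x\in\Gamma_y$ with probability at least $0.99$.

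Let $d_y(x)$ be the number of replacements needed to move $x$ into $\Gamma_y$, so that $d_y\ge N_y$. We verify \eqref{eq:V} for an arbitrary $x$ of size $m$. Let $y^*$ minimize $d_y(x)$. If $d_{y^*}(x)\ge11k$, then \eqref{eq:V} follows from \eqref{eq:K}. Otherwise, $x$ shares a subset $T$ of size $m-11k$ with a nearest $x^*\in\Gamma_{y^*}$. For $j\ne y^*$ we have $d_j(x)\ge N_j(T)$, and
\[
2d_j(x)\ge N_j(x)+d_{y^*}(x)\ge N_j(x^*)\ge k/4.
\]
Property (iii) of $x^*$ now gives \eqref{eq:V}.

Apply Lemma~\ref{lem:select}, and read the output 0 as the guess $y=0$. For $y\ge1$, the error probability is at most $0.01+3\sqrt v=0.11$. For $y=0$, it is at most $v^{-1/2}\sum_j\EE e^{-\ep N_j}=v^{-1/2}Kq^m\le\sqrt v$. So $\Rb(m)\le1/8$.

\emph{Step 3: an unbounded mechanism cannot stop guessing $y$.} Let $U$ satisfy unbounded $\ep$-DP. If $R(U,t)>1/4$ for some $t\in[n-5k,n-3k]$, then $R(U,t)-\Rb(t-k)>1/8$ by Step 2, and we are done. Assume therefore that $R(U,t)\le1/4$ throughout this range.

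Let $h$ be uniform. Let $\pi_j(t)$ be the probability that $U$ guesses $y=j$ when this guess is true and the sample size is $t$. For $t\le n-3k$, Lemma~\ref{lem:label} shows that $U$ guesses $h$ correctly with probability at most $e^{-\ep k}\le1/4$. It follows that
\[
\pi_j(t)\ge1/2\qquad\text{for all }j\ge1\text{ and }t\in[n-5k,n-3k].
\]

Now draw $n$ records with $y=0$, fix $j\ge1$, and remove the $N_j$ records whose bit $j$ is one. Given $N_j$, what remains is a sample of size $n-N_j$ from the model with $y=j$. Group privacy gives
\[
\PP(U\text{ guesses }y=j)\ge\EE\big[e^{-\ep N_j}\pi_j(n-N_j)\big]=q^n\,\EE\,\pi_j(n-N'),
\]
where $N'\sim\mathrm{Bin}(n,4k/n)$ by the definition of $p$. By Chebyshev's inequality, $N'\in[3k,5k]$ with probability at least $1-4/k\ge1/2$. So the right side is at least $q^n/4$.

These $K$ guesses are mutually exclusive, and all of them are wrong. Using \eqref{eq:K},
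\[
R(U,n)\ge\frac{Kq^n}4\ge\frac v{32}\,q^{17k}\ge\frac1{28800}\exp\Big(-\frac{187\ep k^2}n\Big).
\]
Since $k\le n/1000$, the bound \eqref{eq:easy} is at most $6n^{-4}\exp(-187\ep k^2/n)$. Subtracting it gives $R(U,n)-\Rb(n-k)\ge10^{-5}\exp(-187\ep k^2/n)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exactlower}]
Put $a=1/(1+e^\ep)$. Let $M_m$ output 1 with probability $e^\ep a$ if the data contain a one, and with probability $a$ otherwise. This is randomized response, so it satisfies bounded $\ep$-DP.

Fix $m\in[n-k,n]$. For $t$ observations from $\mathrm{Bern}(p)$, equation \eqref{eq:factor} says that the output $(m,1)$ has probability
\[
a\,w_t(m)\big[1+(e^\ep-1)\{1-(1-p)^m\}\big].
\]
Evaluate this polynomial and its derivative at $p=0$. We find that $(m,1)$ has probability $aw_t(m)$ on the dataset of $t$ zeros, and probability $aw_t(m)\{1+(e^\ep-1)m/t\}$ on the dataset of $t-1$ zeros and a one.

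The latter dataset is a neighbor of $t-1$ zeros. For $m\le t\le n$, convexity gives $1+(e^\ep-1)m/t\ge e^{\ep m/t}$. Since also $e^\ep a\ge1/2$, privacy implies
\[
w_t(m)\le e^{\ep(t-m)/t}\{w_{t-1}(m)+2\de\}.
\]
Iterate from $w_{m-1}(m)=0$, using $t\ge n/2$, to obtain $w_n(m)\le2\de(k+1)e^{\ep k(k+1)/n}$. Summing over the $k+1$ values of $m$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
An inequality whose right side is a risk at size zero is attained by a constant mechanism, so we exclude that case. We take $C$ large enough for each of the requirements below.

\emph{$\Ru(n)\le\Rr(n-\kappa_n)$.} Let $M$ satisfy random-replacement DP at size $m=\lfloor n-\kappa_n\rfloor\ge1$. Put $r=(n-m)/3$ and $\lambda=\ep r/(4n)$. For large $C$ we have $r\ge1$ and $e^{-\lambda r}\le\de/(4n)$.

For $|x|=t\ge m$, let $F(x)$ be the law of $M$ applied to a uniform $m$-subset of $x$. The coupling in Lemma~\ref{lem:resize} replaces a uniformly random record, so it gives
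\[
F(x+z)=\eta F(x)+(1-\eta)G,\qquad\eta=1-\frac m{t+1},
\]
for a law $G$ that is $(\ep,\de)$-close to $F(x)$.

Let $F_0$ be a fixed law on actions, let $g(t)=1/(1+e^{-\lambda(t-m-2r)})$, and consider the mechanism $g(t)F(x)+\{1-g(t)\}F_0$. If $t+1>m+r$, then $t\ge m$ and $\eta\ge r/n$. From $t$ to $t+1$, both mixture weights change by a factor of at most $e^\lambda\le1+\ep r/(2n)$. Lemma~\ref{lem:switch} applies with $\tau=0$, and shows that the laws on $x$ and $x+z$ are $(\ep,(1-r/n)\de)$-close.

Now replace $g(t)$ by 0 for $t\le m+r$ and by 1 for $t\ge n$. This defines a mechanism on all datasets, and it changes each law by at most $e^{-\lambda r}$. Neighbors with $t+1\le m+r$ have the same output law. All other neighbors have $(\ep,\de)$-close laws by the perturbation bound. At every size $t\ge n$ the risk is $R(M,m)$.

\emph{$\Rr(n)\le\Ru(n-\kappa_n)$.} Let $U$ satisfy unbounded DP. Put $r=\lceil\sqrt{8n\log(6n/\de)/\ep}\rceil$ and $\lambda=\ep r/(8n)$, so that $e^{-\lambda r}\le\de/(6n)$. For large $C$ we have $3r\le\kappa_n<n$, which also implies $\ep r\ge4$. Let $w_j\propto e^{-\lambda|j-n+2r|}$ for $n-3r\le j\le n-r$, and $w_j=0$ otherwise. Let $M$ draw $j$ from $w$ and apply $U$ to a uniform $j$-subset of the data. Its risk is at most $\sup_{t\ge n-3r}R(U,t)$.

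Fix $x$ and $z$. Let $F_j$ and $G_j$ be the laws of $U(T)$ and $U(T+z)$ for a uniform $j$-subset $T$ of $x$. These are $(\ep,\de)$-close. We have $M(x)=\sum_jw_jF_j$. Separating according to whether the replaced position is sampled gives
\[
\frac1n\sum_iM(x-x_i+z)=\sum_j(a_jF_j+g_jG_j),\qquad a_j=\frac{n-j}n\,w_j,\quad g_j=\frac{j+1}n\,w_{j+1}.
\]
For $n-3r\le j<n-r$,
\[
|w_j-a_j-g_j|=\frac{|jw_j-(j+1)w_{j+1}|}n\le\Big(2\lambda+\frac1n\Big)w_j\le\frac{\ep r}{2n}\,w_j\le\frac{\ep a_j}2 .
\]
The only other nonzero differences occur at $j=n-3r-1$ and $j=n-r$, and each is at most $e^{-\lambda r}$. So in Lemma~\ref{lem:switch} we have $3\tau\le\de/n$ and $\sum_jg_j\le1-r/n$. Hence $M$ satisfies random-replacement $(\ep,\de)$-DP.

\emph{Part 2.} The first inequality follows from Lemma~\ref{lem:resize}, which does not involve the loss. For the second, let $U$ satisfy unbounded DP, keep each of the $n$ records with probability $(1-1/n)/2$, and apply $U$. In the pairing from the proof of Theorem~\ref{thm:compare}, a weight $1/n$ now falls on the identical pair $(U(T),U(T))$. The resulting mechanism therefore satisfies bounded $(\ep,(1-1/n)\de)$-DP.

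Condition on at least $n/2-\kappa_n$ records being kept. By Hoeffding's inequality, for large $C$ this changes each output law by at most $\exp\{-2(\kappa_n-1/2)^2/n\}\le\de/(4n)$. By the perturbation bound, the conditioned mechanism satisfies bounded $(\ep,\de)$-DP. Its risk is at most $\sup_{t\ge n/2-\kappa_n}R(U,t)$.
\end{proof}

\end{document}
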